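\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\bse{{\boldsymbol{e}}}
\def\bsg{{\boldsymbol{g}}}
\def\bsu{{\boldsymbol{u}}}
\def\bsv{{\boldsymbol{v}}}
\def\bsw{{\boldsymbol{w}}}
\def\bsx{{\boldsymbol{x}}}
\def\bsy{{\boldsymbol{y}}}
\def\bsz{{\boldsymbol{z}}}
\def\bzeta{{\boldsymbol{\zeta}}}
\def\cL{{\mathcal{L}}}
\allowdisplaybreaks

\title{\LARGE \bf A Short Convergence Proof for Second-Order Distributed Optimization with Continuous and Event-Triggered Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short common proof of the two convergence theorems of Yi, Yao, Yang, George, and Johansson on distributed optimization by double integrators. After one integration, the closed loop is a single equation whose energy is visibly nonnegative. The same equation is a stable first-order filter in which neither the graph nor the sampling error appears. Asymptotic convergence for convex costs follows directly, and one differential inequality gives exponential convergence under restricted strong convexity for both kinds of communication. Two examples show that the rates and the triggering threshold of the original statements are incorrect as printed. Our rates are at least as large as the corrected ones, and our triggering law includes the corrected one.
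\end{abstract}

\section{INTRODUCTION}

In distributed optimization, the agents of a network minimize the sum of their private costs while talking only to their neighbors. Mechanical agents are naturally modeled as double integrators, and limited bandwidth suggests that they should broadcast only when a local test calls for it.

Continuous-time algorithms with event-triggered communication were studied for first-order agents in \cite{kia,lisuliu}. Dynamic triggering laws, which add an internal variable to the Lyapunov function, come from \cite{girard} and were adapted to networks in \cite{yi17}. For double integrators, Yi, Yao, Yang, George, and Johansson \cite{source} introduced an algorithm that exchanges positions only and whose gains need no knowledge of the graph. Their Theorem~1 gives asymptotic convergence for convex costs, and exponential convergence when the sum is restricted strongly convex and the gradients are locally Lipschitz. Their Theorem~2 gives exponential convergence without Zeno behavior under a dynamic triggering law.

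The proofs in \cite{source} diagonalize the Laplacian, use its square root and pseudoinverse, and pass through seven auxiliary functions. The derivatives are computed separately for the two theorems. A coercivity estimate is imported from \cite{extra}, and the exclusion of Zeno behavior is completed by reference to \cite{yi17}. The closest later analyses known to us treat other dynamics: first-order flows, by Lyapunov functions \cite{yi19} or in the frequency domain \cite{linagahara}, and second-order agents that also exchange velocities \cite{tao}. We know of no shorter proof for the algorithm of \cite{source}.

In this paper, both theorems are derived from one inequality. Three observations make this possible. First, in terms of the time integral of the broadcast positions, the algorithm is a Moore--Gibson--Thompson equation with a monotone damping term. The variable customary for that equation \cite{klm,mmt} displays the energy as a sum of nonnegative terms, so no spectral decomposition or positivity calculation is needed. Second, the sum of the velocity and the scaled integral state obeys a stable first-order equation free of the graph and of the sampling error. It replaces the invariance principle and is unchanged by triggering. Third, by cocoercivity, the input of this filter is bounded by the energy dissipation itself. Restricted strong convexity is therefore used once, for the rate, and drops out of the triggering law. The energy is the function $V_1$ of \cite{source} in new coordinates, and the squared filter state is proportional to the quadratic part of its $W_3$; what is new is the way they are obtained and used.

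Some constants in \cite{source} must be corrected, since both theorems are false as printed. Remarks~\ref{rem:m}--\ref{rem:trigger} identify the corrections and check that our statements imply the corrected ones. These remarks and the counterexamples play no part in the proofs.

Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:cont} and~\ref{sec:event} state the theorems, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. The Appendix contains the complete proofs.

\noindent{\bf Notations}: We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A^2=u^\top Au$ when $A$ is positive semi-definite. The largest and the smallest positive eigenvalue of $A$ are $\rho(A)$ and $\rho_2(A)$. The all-ones vector is ${\bf 1}_n$, and $\otimes$ is the Kronecker product. Bold letters stack the agents' vectors, as in $\bsx=[x_1^\top,\dots,x_n^\top]^\top$.

\section{PRELIMINARIES}\label{sec:pre}

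\subsection{Algebraic Graph Theory}

Throughout, $\mathcal G$ is a connected, undirected, weighted graph on $\{1,\dots,n\}$. Its Laplacian $L=(L_{ij})$ is symmetric, has zero row sums, and has $-L_{ij}\ge0$ equal to the weight of the edge between $i\ne j$. It is positive semi-definite with kernel spanned by ${\bf 1}_n$, so its range consists of the vectors with zero sum. If $n=1$, any positive number may stand for $\rho_2(L)$.

\subsection{Problem Formulation}

Agent $i$ has position $x_i\in\mathbb R^p$, velocity $y_i=\dot x_i$, and cost $f_i:\mathbb R^p\to\mathbb R$. It controls its acceleration. The agents are to agree on a global minimizer $x^*$, that is, a minimizer of $\sum_if_i$. Put $f(\bsx)=\sum_if_i(x_i)$ and $\bsx^*={\bf 1}_n\otimes x^*$. The hypotheses are those of \cite{source}, with the existence of $x^*$ made explicit.

\begin{assumption}\label{as:convex}
(Convexity) Every $f_i$ is convex and of class $C^1$, and a global minimizer exists.
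\end{assumption}

\begin{assumption}\label{as:rsc}
(Restricted strong convexity) For some $m_f>0$ and all $x\in\mathbb R^p$,
\[
\sum_{i=1}^n(\nabla f_i(x)-\nabla f_i(x^*))^\top(x-x^*)\ge m_f\|x-x^*\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:local}
(Local smoothness) On each compact set $D$, the gradients $\nabla f_i$ have a common Lipschitz constant $M(D)>0$.
\end{assumption}

\begin{assumption}\label{as:global}
(Global smoothness) On $\mathbb R^p$, the gradients $\nabla f_i$ have a common Lipschitz constant $\overline M>0$.
\end{assumption}

Under Assumption~\ref{as:rsc}, $x^*$ is unique. Convergence with rate no less than $r$ means $\|x_i(t)-x^*\|=O(\exp(-rt))$.

\section{DISTRIBUTED CONTINUOUS-TIME ALGORITHM}\label{sec:cont}

For gains $\alpha,\beta,\gamma,\theta>0$, the algorithm of \cite{source} is
\begin{subequations}\label{eq:alg}
\begin{align}
\dot\bsx&=\bsy,\\
\dot\bsy&=-\gamma\bsy-\alpha\beta(L\otimes I_p)\hat\bsx-\theta\bsv-\alpha\nabla f(\bsx),\\
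\dot\bsv&=\beta(L\otimes I_p)\hat\bsx,\qquad \textstyle\sum_iv_i(0)=0,
\end{align}
\end{subequations}
where $\hat x_i$ is the position last broadcast by agent $i$. In this section communication is continuous, so $\hat\bsx=\bsx$.

Let $\theta<\alpha\gamma$, choose any $\varepsilon_0\in(\frac{\theta}{\alpha\gamma},1)$, and set
\begin{gather*}
a=\theta/\alpha,\quad c=\gamma\varepsilon_0,\quad b_1=\gamma-c>0,\quad b_2=c-a>0,\\
\cL=\alpha\beta L\otimes I_p,\quad \ell=\alpha\beta\rho_2(L).
\end{gather*}
The rates involve a number $s$, which is $1$ in this section and $\frac12$ in the next, and a Lipschitz constant $M$ of the $\nabla f_i$ on the ball of radius $R\in(0,\infty]$ about $x^*$. Put $H=\alpha M$ and $\mu=\alpha m_f/n$. Call $m>0$ \emph{admissible} if, for $\|\bsx-\bsx^*\|\le R$,
\begin{multline}\label{eq:adm}
\alpha c(\bsx-\bsx^*)^\top(\nabla f(\bsx)-\nabla f(\bsx^*))+sb_2\|\bsx\|_\cL^2\\
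\ge m\|\bsx-\bsx^*\|^2.
\end{multline}
Lemma~\ref{lem:convex} shows that one admissible value is
\begin{equation}\label{eq:m0}
m_0=\min\Big\{\frac{c\mu}{2},\ \frac{sb_2\ell\mu^2}{\mu^2+4H^2}\Big\}.
\end{equation}
Finally, let
\[
P=\gamma c+\alpha\beta\rho(L)+\frac H2,\qquad K=\frac{2a^2+\gamma^2}{sb_1}+\frac Hc,
\]
and, for any admissible $m$ and any $\eta\in(0,1/K)$, let
\begin{equation}\label{eq:lambda}
\lambda=\min\Big\{(1-\eta K)\min\Big\{sb_1,\frac mP\Big\},\ \frac{s\eta a\ell}{c+2\eta\ell}\Big\}.
\end{equation}

\begin{theorem}\label{th:cont}
Let Assumption~\ref{as:convex} hold and let $\theta<\alpha\gamma$. Along every solution of \eqref{eq:alg} with $\hat\bsx=\bsx$, all $x_i(t)$ converge to one and the same global minimizer. If Assumptions~\ref{as:rsc} and~\ref{as:local} also hold, they converge with rate no less than $\lambda/2>0$. Here $s=1$, $M=M(D)$, and $D$ is any closed ball about $x^*$ of finite positive radius $R\ge\sup_t\|\bsx(t)-\bsx^*\|$.
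\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}\label{rem:m}
The rate in \cite[Theorem~1]{source} contains a constant $m_1$, and its proof needs \eqref{eq:adm} with $m=\alpha cm_1$. The printed $m_1$ does not always satisfy this inequality. It has $m_f$ in place of $m_f/n$, and the weight of the Laplacian term is inverted and lacks the factor $\beta$. Example~\ref{ex:rate} shows that the resulting rate can be false. The underlying estimate is stated correctly in \cite[Remark~2]{yi19}. With $\iota=m_f/(4nM)$, that version gives \eqref{eq:m0} with $16H^2$ in place of $4H^2$.
\end{remark}

\begin{remark}\label{rem:rate}
For every admissible $m$, Theorem~\ref{th:cont} gives at least the rate formula of \cite{source}. That formula has a free parameter $\varepsilon>0$ and equals $\lambda_0/2$, where
\begin{gather*}
\lambda_0=\frac{\min\{\bar\varepsilon,\ s\varepsilon\theta/2\}}
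{\max\big\{\omega+\frac\varepsilon\alpha,\ \omega P+\frac{\varepsilon M}2,\ \frac{\omega\theta c}{\beta\rho_2(L)}+\varepsilon\alpha\big\}},\\
\bar\varepsilon=\min\{sb_1,m\},\qquad \omega=1+\varepsilon S/(\theta\bar\varepsilon),\\
S=\max\{a^2+a\gamma+\gamma^2,\ H^2\}.
\end{gather*}
Testing \eqref{eq:adm} on a consensus vector gives $m\le cH$, so $K\le2S/\bar\varepsilon$. Take $\eta=\varepsilon/(2\theta\omega)$. Then $1-\eta K\ge1/\omega$, so the first entry of \eqref{eq:lambda} is at least $\bar\varepsilon/\max\{\omega,\omega P\}$. The second entry equals $s\varepsilon\theta/2$ divided by the last entry of the denominator of $\lambda_0$. Hence $\lambda\ge\lambda_0$, for either value of $s$. The ball $D$ of \cite{source} is also allowed: with $E$ from Lemma~\ref{lem:energy}, its squared radius is $2E(0)/(\gamma c(1-\sqrt{\varepsilon_0}))$, which is at least the bound $2E(0)/(b_1c)$ of Appendix~B.
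\end{remark}

\section{EVENT-TRIGGERED COMMUNICATION}\label{sec:event}

Now agent $i$ broadcasts at times $0=t^i_1<t^i_2<\cdots$, and $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. Zeno behavior is the accumulation of these times at a finite instant. Put $e_i=\hat x_i-x_i$ and
\begin{align*}
\hat q_i&=\frac12\sum_{j\ne i}|L_{ij}|\,\|\hat x_j-\hat x_i\|^2,\\
h_i&=\|e_i\|^2-\frac{\alpha\beta b_2\sigma_i}{4\varphi_i}\hat q_i .
\end{align*}
The triggering law of \cite{source} is
\begin{subequations}\label{eq:trigger}
\begin{align}
t^i_{k+1}&=\min\{t\ge t^i_k:\ \kappa_ih_i(t)\ge\chi_i(t)\},\\
\dot\chi_i&=-\delta_ih_i-\phi_i\chi_i,\qquad\chi_i(0)>0,
\end{align}
\end{subequations}
with $\sigma_i\in[0,1)$, $\delta_i\in[0,1]$, $\phi_i>0$, and $\kappa_i>(1-\delta_i)/\phi_i$. Agents whose tests succeed at the same instant broadcast together, and the tests are then repeated with the new values. Let $k_d=\min_i\{\phi_i-(1-\delta_i)/\kappa_i\}>0$.

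\begin{theorem}\label{th:event}
Let Assumptions~\ref{as:convex}, \ref{as:rsc}, and~\ref{as:global} hold and let $\theta<\alpha\gamma$. Take $s=\frac12$, $M=\overline M$, $R=\infty$, and $\eta\in(0,1/K)$. Suppose that, for every $i$,
\begin{equation}\label{eq:phi}
2\varphi_i\ge\frac{c^2}{2\eta}+\frac{\alpha^2\beta^2}{b_1}\sum_{j=1}^n|L_{ij}|L_{jj}+\alpha\beta b_2L_{ii}.
\end{equation}
Then, for \eqref{eq:alg} with \eqref{eq:trigger}, (i) Zeno behavior does not occur, and (ii) all $x_i(t)$ converge to $x^*$ with rate no less than $\frac12\min\{\lambda,k_d\}$.
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

\begin{remark}\label{rem:trigger}
In the notation of Remark~\ref{rem:rate}, \cite[Theorem~2]{source} takes $s=\frac12$, $m=\alpha m_2$, and
\begin{multline}\label{eq:oldphi}
\varphi_i=\frac{c^2\theta\omega}{\varepsilon}+\frac54\alpha\beta b_2L_{ii}\\
+\frac{\alpha^2\beta^2}{b_1}\Big(L_{ii}+\sum_{j\ne i}|L_{ij}|L_{jj}\Big).
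\end{multline}
Its own derivation calls for three corrections.
\begin{enumerate}
\item The constant $\alpha m_2$ must be admissible, as in Remark~\ref{rem:m}.
\item The term $L_{ii}$ in the parentheses must be $L_{ii}^2$, since it arises as $L_{ii}\sum_{j\ne i}|L_{ij}|$. Without the square, even the qualitative conclusion fails (Example~\ref{ex:star}).
\item The term $\varepsilon\alpha/\rho_2(L)$ in its constant $\varepsilon_{10}$ must be $\varepsilon\alpha$, as in its $\varepsilon_4$, which comes from the same estimate.
\end{enumerate}
After these corrections, \eqref{eq:phi} holds for $\eta=\varepsilon/(2\theta\omega)$ with a factor of two to spare, and the rate claimed in \cite{source} is at most $\frac12\min\{\lambda_0,k_d\}$. By Remark~\ref{rem:rate}, Theorem~\ref{th:event} therefore implies the corrected theorem for all design parameters.
\end{remark}

\begin{remark}
Unlike \eqref{eq:oldphi}, condition \eqref{eq:phi} involves neither $m_f$ nor $\rho_2(L)$. Besides the design parameters, an agent needs only $\overline M$, its own edge weights, and the degrees of its neighbors.
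\end{remark}

\section{COUNTEREXAMPLES}\label{sec:ex}

This section shows that the printed statements in \cite{source} cannot be kept unchanged. In both examples $p=1$, $\alpha=\beta=\theta=\varepsilon=1$, $\gamma=2$, $\varepsilon_0=\frac34$, $\delta_i=0$, $\kappa_i=1$, and $\phi_i=2$.

\begin{example}[The printed rates]\label{ex:rate}
Let $L=I_n-\frac1n{\bf 1}_n{\bf 1}_n^\top$ and $f_i(x)=x^2/(2n)$. Then $\rho(L)=\rho_2(L)=1$, and we may take $m_f=M=1$. Both printed rates are thus positive numbers independent of $n$. With either kind of communication, the mean position $\xi$ satisfies $\ddot\xi+2\dot\xi+\xi/n=0$. One solution is $\exp(-rt)$ with $r=1-\sqrt{1-1/n}\le1/n$. Both rates fail for large $n$.
\end{example}

\begin{example}[The printed threshold]\label{ex:star}
Let $\mathcal G$ be the star with center $1$ and unit weights, and let $f_i(x)=x^2/2$, $m_f=n$, and $\overline M=1$. For large $n$, the printed constants give $\bar\varepsilon=\frac14$ and $\omega=29$, so \eqref{eq:oldphi} gives $\varphi_i\le\frac{37}8n+66\le5n$. Take $x_1(0)=1$, $x_i(0)=-1/(n-1)$ for $i>1$, $\bsy(0)=0$, $\bsv(0)=-\bsx(0)$, and
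\[
\chi_i(0)=\frac{x_i(0)^2}{4},\qquad\sigma_i=\frac{4\varphi_iL_{ii}}{25n^2}\le\frac45 .
\]
The derivative of $\bsx+\bsy+\bsv$ is its negative, so this sum stays zero. Also $L\bsx(0)=n\bsx(0)$, and along this eigenvector the test of agent $i$ is that of agent $1$ multiplied by $x_i(0)^2$. Hence all agents broadcast together and $\bsx(t)=\xi(t)\bsx(0)$, where $\xi(0)=1$, $\dot\xi(0)=0$, and
\[
\ddot\xi+\dot\xi+n\hat\xi=0,\qquad e^2\le\hat\xi^2/100+\chi_1 .
\]
Here $e=\hat\xi-\xi$, $\chi_1=\frac14\exp(-2t)$, and equality holds just before each event.

Suppose that there is no Zeno behavior and that $\xi$ decays exponentially. Then so do $\hat\xi$ and $\dot\xi$; in particular, a last sample, if there is one, is zero. Let $\Sigma$ be the sum of the squares of the samples $\xi_k=\xi(t^1_k)$. Multiply the equation by $\dot\xi$, which is $-\dot e$ between events, and then by $\xi$. Integration over $[0,\infty)$ gives the first two inequalities in
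\[
\frac12+\frac\Sigma{200}\le\frac1n\int\dot\xi^2\le\int\xi\hat\xi\le2\int\hat\xi^2+\frac18 ,
\]
and the third follows from $\xi\hat\xi\le2\hat\xi^2+\chi_1$. Thus $\Sigma<\infty$.

The times at which $\hat\xi^2<\chi_1$ contribute at most $\frac18$ to $\int\hat\xi^2$. The other times in $[t^1_k,t^1_{k+1})$ form an interval, on which $r=e/\xi_k$ satisfies $|r|\le2$ and $\ddot r+\dot r=n$. If this interval contains $t$ and $t+2\tau$, then, with $d=\exp(-\tau)$,
\[
n\tau(1-d)=r(t+2\tau)-(1+d)r(t+\tau)+d\,r(t)\le8 .
\]
So its length is at most a number $T_n$ with $T_n\to0$, and $\int\hat\xi^2\le\frac18+T_n\Sigma$. We obtain $\frac12+\Sigma/200\le\frac38+2T_n\Sigma$, which is impossible for large $n$.
\end{example}

\section{CONCLUSION}\label{sec:con}

We derived both convergence theorems of \cite{source}, with corrected constants, from an energy identity and a first-order filter. The argument also frees the triggering law from the convexity parameter and the algebraic connectivity. We have not determined whether the Lipschitz constant can be removed from the law as well.

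\appendix

\subsection{Useful Lemmas}

We treat both algorithms at once; continuous communication is the case $\bse=\hat\bsx-\bsx=0$. Derivatives are taken between events, and every function that we differentiate is continuous across them.

Fix a global minimizer and translate it to the origin, so that $x^*=0$ and $\sum_i\nabla f_i(0)=0$. Define
\begin{gather*}
F(\bsx)=\alpha\big(f(\bsx)-f(0)-\nabla f(0)^\top\bsx\big),\\
\bsg=\nabla F(\bsx),\qquad\bsw=\alpha\bsv+\tfrac\alpha a\nabla f(0).
\end{gather*}
Convexity gives $0\le F(\bsx)\le\bsx^\top\bsg$. The blocks of $\bsw(0)$ sum to zero, so $\bsw(0)=\cL\bzeta(0)$ for some $\bzeta(0)$. Let $\dot\bzeta=\hat\bsx$. Then $\bsw=\cL\bzeta$ at all times, whence $\ell\|\bzeta\|_\cL^2\le\|\bsw\|^2$, and \eqref{eq:alg} becomes
\begin{equation}\label{eq:mgt}
\dot\bsy+\gamma\bsy+\bsg+\cL(\hat\bsx+a\bzeta)=0 .
\end{equation}
For $\bse=0$ we have $\bsx=\dot\bzeta$ and $\bsy=\ddot\bzeta$, and this is the Moore--Gibson--Thompson equation with the added term $\nabla F(\dot\bzeta)$. Since $\dot\bsw=\cL\hat\bsx$, the same equation says that $\bsz=\bsy+\bsw$ obeys
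\begin{equation}\label{eq:filter}
\dot\bsz=-(a\bsw+\gamma\bsy+\bsg)=-a\bsz-(\gamma-a)\bsy-\bsg .
\end{equation}

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:convex}, the energy
\begin{align*}
E={}&\tfrac12\|\bsy+c\bsx\|^2+\tfrac{b_1c}2\|\bsx\|^2+F(\bsx)\\
&+\tfrac12\|\bsx+a\bzeta\|_\cL^2+\tfrac{ab_2}2\|\bzeta\|_\cL^2
\end{align*}
satisfies
\begin{equation}\label{eq:energy}
\dot E=-b_1\|\bsy\|^2-c\bsx^\top\bsg-b_2\bsx^\top\cL\hat\bsx+\bse^\top(ac\bsw-\cL\bsy).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mgt}, the first line of $E$ has derivative
\[
-b_1\|\bsy\|^2-c\bsx^\top\bsg-(\bsy+c\bsx)^\top\cL(\hat\bsx+a\bzeta).
\]
As $a+b_2=c$, the second line has derivative
\[
\bsy^\top\cL(\bsx+a\bzeta)+a\hat\bsx^\top\cL(\bsx+c\bzeta).
\]
Their sum is \eqref{eq:energy}.
\end{proof}

In the next two lemmas, Assumptions~\ref{as:convex} and~\ref{as:rsc} hold and $\|\bsx\|\le R$. On this ball $\nabla F$ is $H$-Lipschitz. The first part of Lemma~\ref{lem:convex} is the usual cocoercivity argument \cite[Theorem~2.1.5]{nesterov}, kept inside the ball. The second uses the splitting of \cite[Proposition~3.6]{extra}.

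\begin{lemma}\label{lem:convex}
We have $\|\bsg\|^2\le H\bsx^\top\bsg$, and $m_0$ is admissible.
\end{lemma}

\begin{proof}
Let $\bsu=\bsg/H$, so $\|\bsu\|\le\|\bsx\|$. From $F(\bsx)+\bsg^\top(\bsu-\bsx)\le F(\bsu)\le\frac H2\|\bsu\|^2$ we get
\[
F(\bsx)+\tfrac H2\|\bsu\|^2\le\bsx^\top\bsg .
\]
In particular $\|\bsx-\bsu\|\le\|\bsx\|$, so $0\le F(\bsx-\bsu)\le F(\bsx)-\frac H2\|\bsu\|^2$. Together these give $H\|\bsu\|^2\le\bsx^\top\bsg$.

Next write $\bsx=\bar\bsx+\tilde\bsx$, where $\bar\bsx$ is the orthogonal projection onto $\ker\cL$, and let $\bar\bsg=\nabla F(\bar\bsx)$. Convexity gives $\tilde\bsx^\top\bsg\ge\tilde\bsx^\top\bar\bsg$, and Assumption~\ref{as:rsc} gives $\bar\bsx^\top\bar\bsg\ge\mu\|\bar\bsx\|^2$. Hence
\begin{align*}
\bsx^\top\bsg&\ge\bar\bsx^\top\bar\bsg+\bar\bsx^\top(\bsg-\bar\bsg)+\tilde\bsx^\top\bar\bsg\\
&\ge\mu\|\bar\bsx\|^2-2H\|\bar\bsx\|\|\tilde\bsx\|\\
&\ge\frac\mu2\|\bsx\|^2-\frac{\mu^2+4H^2}{2\mu}\|\tilde\bsx\|^2 .
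\end{align*}
Multiply by $2m_0/\mu\le c$, and use $\bsx^\top\bsg\ge0$ and $\ell\|\tilde\bsx\|^2\le\|\bsx\|_\cL^2$, to obtain \eqref{eq:adm}.
\end{proof}

Now put
\begin{gather*}
Q=sb_1\|\bsy\|^2+c\bsx^\top\bsg+sb_2\|\bsx\|_\cL^2,\\
W=a^2(\|\bsy\|^2+\|\bsw\|^2),\qquad V=E+\eta a\|\bsz\|^2 .
\end{gather*}

\begin{lemma}\label{lem:decay}
We have $\dot V+\lambda V\le\dot E+Q-(1-s)\eta W$.
\end{lemma}

\begin{proof}
Let $\bsu=\gamma\bsy+\bsg$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:convex}, $\|\bsu\|^2\le(\frac{\gamma^2}{sb_1}+\frac Hc)Q$. So \eqref{eq:filter} gives
\begin{align*}
\tfrac{d}{dt}\,a\|\bsz\|^2&=-2(a\bsw+a\bsy)^\top(a\bsw+\bsu)\\
&=2a^2\|\bsy\|^2+\|\bsu\|^2-W-\|a\bsz+\bsu\|^2\\
&\le KQ-W .
\end{align*}
Thus $\dot V\le\dot E+\eta KQ-\eta W$. Next apply $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ to the three squares of sums in $V$. Since $a<c<\gamma$,
\begin{align*}
V&\le\|\bsy\|^2+P\|\bsx\|^2+ac\|\bzeta\|_\cL^2+\frac{2\eta}aW\\
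&\le\frac{Q}{\min\{sb_1,m/P\}}+\frac{c+2\eta\ell}{a\ell}W,
\end{align*}
where the last step uses \eqref{eq:adm}. By \eqref{eq:lambda}, $\lambda V\le(1-\eta K)Q+s\eta W$. Add this to the bound on $\dot V$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cont}}

Here $\bse=0$ and $s=1$, so \eqref{eq:energy} reads $\dot E=-Q\le0$.

(i) \emph{Asymptotic convergence.} The bound $E\le E(0)$ gives $\|\bsx\|^2\le2E(0)/(b_1c)$, and it also bounds $\bsy$ and $\bsw=\cL\bzeta$. So the solution exists for all $t\ge0$ and has bounded derivative. Hence $Q$ is uniformly continuous and integrable on $[0,\infty)$, and any such function tends to zero (Barbalat's lemma \cite[Lemma~8.2]{khalil}). Thus $\bsy$, $\cL\bsx$, and $F(\bsx)\le\bsx^\top\bsg$ tend to zero.

Every cluster point of $\bsx(t)$ is therefore a consensus vector ${\bf 1}_n\otimes x'$ at which $F$ attains its minimum $0$. Since $F({\bf 1}_n\otimes x')=\alpha\sum_i(f_i(x')-f_i(0))$, the point $x'$ is a global minimizer. Moreover $\nabla F$ vanishes at every cluster point, so $\bsg\to0$. The stable filter \eqref{eq:filter} now gives $\bsz\to0$, and so $\bsw\to0$ and $\|\bzeta\|_\cL\to0$.

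It follows that $E-\frac{\gamma c}2\|\bsx\|^2\to0$. As $E$ is monotone, $\|\bsx(t)-\bsx^*\|$ has a limit. We finish by Opial's argument, as in \cite{alvarez}. The minimizer $x^*$ was arbitrary, so we may take $x^*=x'$, for which the limit is zero.

(ii) \emph{Exponential convergence.} Lemma~\ref{lem:decay} gives $\dot V\le-\lambda V$. Therefore $\frac{b_1c}2\|\bsx(t)\|^2\le V(0)\exp(-\lambda t)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:event}}

The solution is constructed from one event to the next. Between events $\kappa_ih_i\le\chi_i$, so \eqref{eq:trigger} gives
\begin{gather}
\chi_i(t)\ge\chi_i(0)\exp\big(-(\phi_i+\delta_i/\kappa_i)t\big)>0,\label{eq:chilow}\\
h_i+\dot\chi_i=(1-\delta_i)h_i-\phi_i\chi_i\le-k_d\chi_i.\label{eq:chi}
\end{gather}
A broadcast makes $h_i\le0<\chi_i$, so no agent broadcasts twice at one instant. Since the vector field is globally Lipschitz between events, the solution exists on $[0,T)$, where $T\le\infty$ is the first accumulation time of events.

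(i) \emph{Decay on $[0,T)$.} Insert $s=\frac12$ and $2\bsx^\top\cL\hat\bsx=\|\bsx\|_\cL^2+\|\hat\bsx\|_\cL^2-\|\bse\|_\cL^2$ into \eqref{eq:energy} and Lemma~\ref{lem:decay}, and complete two squares:
\begin{align*}
\dot V+\lambda V\le{}&ac\,\bse^\top\bsw-\tfrac{\eta a^2}2\|\bsw\|^2-\bse^\top\cL\bsy-\tfrac{b_1}2\|\bsy\|^2\\
&+\tfrac{b_2}2\big(\|\bse\|_\cL^2-\|\hat\bsx\|_\cL^2\big)\\
\le{}&\bse^\top\Big(\frac{c^2}{2\eta}I+\frac{\cL^2}{2b_1}+\frac{b_2\cL}2\Big)\bse-\frac{b_2}2\|\hat\bsx\|_\cL^2 .
\end{align*}
Any symmetric matrix $A$ satisfies $\bse^\top(A\otimes I_p)\bse\le\sum_{i,j}|A_{ij}|\|e_i\|^2$. The $i$-th absolute row sum is $2L_{ii}$ for $L$, and at most $2\sum_j|L_{ij}|L_{jj}$ for $L^2$. By \eqref{eq:phi}, the quadratic form in $\bse$ is thus at most $2\sum_i\varphi_i\|e_i\|^2$. Since $\|\hat\bsx\|_\cL^2=\alpha\beta\sum_i\hat q_i$ and $\sigma_i<1$, we get
\[
\dot V+\lambda V\le2\sum_i\varphi_ih_i .
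\]
By \eqref{eq:chi}, the function $U=V+2\sum_i\varphi_i\chi_i$ satisfies
\begin{equation}\label{eq:U}
\dot U\le-\min\{\lambda,k_d\}\,U\quad\text{on }[0,T).
\end{equation}

(ii) \emph{Exclusion of Zeno behavior.} Since $E\le U\le U(0)$, the speeds $\|y_i\|$ are bounded by some $Y>0$. When agent $i$ triggers, $\|e_i\|^2\ge\chi_i/\kappa_i$, so
\[
Y\,(t^i_{k+1}-t^i_k)\ge\sqrt{\chi_i(t^i_{k+1})/\kappa_i}.
\]
By \eqref{eq:chilow}, the right side is bounded away from zero on bounded time intervals. Hence $T=\infty$. Finally, $\frac{b_1c}2\|\bsx\|^2\le U$ and \eqref{eq:U} give the stated rate. \hfill$\square$

\end{document}
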